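\documentclass[pagesize]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumerate}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathbb N}

\begin{document}
\title{A One-Step Inequality for the Solution of Monotone Sum- and
Product-Type Stopping Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We simplify the proof of a result of Christensen and Irle: under two limit
conditions, the myopic rule is optimal for sums of processes with
non-increasing drifts, and for products of positive processes with independent
filtrations and non-increasing relative drifts. In discrete time the proof is
one inequality and uses no martingale theory. In continuous time we assume a
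continuous clock and true martingale parts, and for products also that each
factor has a finite value on finite horizons. There the known argument for sums
is kept, and the product rule of calculus replaces the multiplicative
Doob-Meyer decomposition.
\end{abstract}

\section{Introduction}
Explicit optimal stopping rules are scarce once the state space has more than
one dimension. \citet{CI} identified two families of problems for which they
are available. In the first, the gain is a sum of processes with non-increasing
drifts. In the second, it is a product of independent positive processes with
non-increasing relative drifts. Their main result, Propositions 3.1, 3.2, 3.4
and 3.5 of that paper, states that these are monotone case problems, in discrete
and in continuous time, and that the myopic rule is optimal under the conditions
\eqref{V1} and \eqref{V2} recalled below.

The monotone case goes back to \citet{CR}, see also \citet{CRS}, where the times
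before and after the myopic rule are handled by a submartingale and a
supermartingale argument. \citet[Chapter 5]{Ferguson} uses backward induction,
and \citet{Ano} uses the Snell envelope. For continuous time we refer to
\citet{Ross}, \citet{Irle} and \citet{Jensen}. The shortest treatment known to
us is that of \citet{CI}. They decompose the gain, remove the martingale part by
optional sampling, and maximize the remaining part along each path. This is done
for the additive decomposition and again for the multiplicative one, which in
continuous time is taken from \citet{Jamshidian}.

The aim of this note is to obtain the result with fewer tools. In a single
period no rule can earn more, on average, than the positive part of the drift.
In the monotone case the myopic rule earns exactly this amount in every period.
Adding over the periods proves optimality and gives the value. In discrete time
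this needs only the definition of conditional expectation. Products need no
theory of their own, since it suffices to compute their drift. In continuous
time we do so by taking expectations first and then applying the product rule
to deterministic functions. This avoids stochastic integrals and localization,
and it allows the factors to jump.

The ingredients are classical. Summing increments over the events $\{\tau>n\}$
is the usual proof of Wald's identity, and the termwise bound is that of the
Neyman-Pearson lemma. Their combination is the computation of \citet{CI} with
the maximization done before the summation, and it may well be folklore. For
sums in continuous time we do not improve on the known argument, see
\citet{Jensen}. The formula for the drift of a product is also familiar;
\citet{AJ} derive a version by stochastic integration by parts. What we offer is
a more elementary route to the result as a whole.

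The regularity assumptions in continuous time are left open in \citet{CI}, as is
the filtration in the product problem. We work with a continuous clock, true
martingale parts and, for products, independent filtrations. Without any one of
these the statement is false. For products in continuous time we also require
the compensators to have integrable variation on bounded intervals, as in the
classical Doob-Meyer theorem, and we correct the printed formula for the myopic
rule.

Section \ref{sec:mon} proves optimality in the monotone case. Section
\ref{sec:multi} treats sums and products, and ends with a discussion of the
assumptions that is not needed for the proofs. Section \ref{sec:ex} gives an
example with jumps.

\section{Monotone Stopping Problems}\label{sec:mon}
Let $X$ be adapted to a filtration $(\A_t)$, where $t$ runs through
$\N=\{1,2,\dots\}$ or $[0,\infty)$, and put
$X_\infty=\liminf_{t\to\infty}X_t$. We maximize $EX_\tau$ over all stopping
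times $\tau\leq\infty$ for which this expectation exists. We write
$\tau_L=\min\{\tau,L\}$ and $E(Z;F)=E(Z1_F)$. For the myopic rule $\tau^*$
defined below, the conditions of \citet{CI} are
\begin{gather}
\lim_{L\to\infty}EX_{\tau^*_L}\leq EX_{\tau^*},\tag{V1}\label{V1}\\
\sup\{EX_\tau:\tau\text{ bounded}\}=\sup_\tau EX_\tau.\tag{V2}\label{V2}
\end{gather}

\subsection{Optimality of the myopic rule in discrete time}
Let the $X_n$ be integrable. The \emph{drift} and the \emph{myopic rule} are
\[
Y_n=E(X_{n+1}|\A_n)-X_n,\qquad \tau^*=\inf\{n:Y_n\leq0\}.
\]
The \emph{monotone case} holds if $Y_n\leq0$ implies $Y_{n+1}\leq0$ for all $n$.
In other words,
\begin{equation}\label{eq:mon}
\{\tau^*>n\}=\{Y_n>0\}\quad\text{a.s. for all }n.
\end{equation}

\begin{proposition}\label{prop:discr}
In the monotone case, for every $L\in\N$,
\[
\sup_{\tau\leq L}EX_\tau=EX_{\tau^*_L}=EX_1+\sum_{n<L}EY_n^+ .
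\]
If moreover \eqref{V1} and \eqref{V2} hold, then $\tau^*$ is optimal.
\end{proposition}

\begin{proof}
For any stopping time $\tau$ we have $\{\tau>n\}\in\A_n$, hence
\begin{equation}\label{eq:step}
EX_{\tau_{n+1}}-EX_{\tau_n}=E(X_{n+1}-X_n;\tau>n)=E(Y_n;\tau>n)\leq EY_n^+ .
\end{equation}
By \eqref{eq:mon}, equality holds for $\tau=\tau^*$. Summing over $n<L$ gives
the first claim. Then \eqref{V2} and \eqref{V1} yield
\begin{equation}\label{eq:limit}
\sup_\tau EX_\tau=\lim_{L\to\infty}\sup_{\tau\leq L}EX_\tau
=\lim_{L\to\infty}EX_{\tau_L^*}\leq EX_{\tau^*},
\end{equation}
which is the second.
\end{proof}

\subsection{Optimality of the myopic rule in continuous time}
Let the filtration satisfy the usual conditions, and let $X$ be c\`adl\`ag with
$X_0$ integrable. Fix a \emph{clock} $V$, that is, a continuous non-decreasing
adapted process with $V_0=0$. A progressively measurable process $Y$ is a
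\emph{drift} of $X$ if $\int_0^t|Y|\,dV<\infty$ a.s.\ for all $t$ and
\[
X_t-X_0-\int_0^tY_u\,dV_u,\quad t\geq0,\quad\text{is a martingale.}
\]
The myopic rule is $\tau^*=\inf\{t:Y_t\leq0\}$, and the monotone case holds if
$Y_t\leq0$ for all $t>\tau^*$. Then $\tau^*$ is a stopping time, because
$\{\tau^*<t\}$ is the union of the events $\{Y_q\leq0\}$ over rational
$q\in[0,t)$.

\begin{proposition}\label{prop:cont}
In the monotone case, for every $L\geq0$,
\[
\sup_{\tau\leq L}EX_\tau=EX_{\tau^*_L}=EX_0+E\int_0^LY_t^+\,dV_t .
\]
If moreover \eqref{V1} and \eqref{V2} hold, then $\tau^*$ is optimal.
\end{proposition}

\begin{proof}
By optional sampling, a right-continuous martingale started at zero has mean
zero at every bounded stopping time. So for $\tau\leq L$,
\[
EX_\tau-EX_0=E\int_0^L1_{\{t\leq\tau\}}Y_t\,dV_t\leq E\int_0^LY_t^+\,dV_t ,
\]
where either side of the equality exists if the other does. For $\tau=\tau^*_L$
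the two integrands agree except possibly at $t=\tau^*$, and this point has no
$dV$-mass. This proves the first claim, and \eqref{eq:limit} gives the second.
\end{proof}

\subsection{Conditions (V1) and (V2) for non-negative gains}\label{subsec:V}
Let $X\geq0$, in either time setting. Since
$X_\tau\leq\liminf_{n}X_{\tau_n}$, Fatou's lemma gives
$EX_\tau\leq\liminf_nEX_{\tau_n}$, so \eqref{V2} always holds. Furthermore,
\[
EX_{\tau^*_L}\leq EX_{\tau^*}+E(X_L;\tau^*>L).
\]
Hence, in the monotone case, \eqref{V1} holds if $E(X_L;\tau^*>L)\to0$. This
criterion of Chow-Robbins type is reached in \citet{CI} by a change of measure.

\section{Multidimensional Monotone Problems}\label{sec:multi}
If a drift is a strictly positive process times a non-increasing one, then it
stays non-positive once it has become so, and the monotone case holds. It
remains to see that the drifts of sums and products have this form. In
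continuous time all components use the same clock $V$.

\subsection{The sum problem}
The following statement contains Propositions 3.1 and 3.2 of \citet{CI}, where
$B=1$, and their Remark 3.3.

\begin{proposition}\label{prop:sum}
In discrete or continuous time, let $X^1,\dots,X^m$ have drifts
$Y^i=B\tilde Y^i$, where $B>0$ is a common process and each $\tilde Y^i$ is
non-increasing. Put $X=\sum_iX^i$. Then:
\begin{enumerate}[(i)]
\item The monotone case holds for $X$, and
$\tau^*=\inf\{t:\sum_iY^i_t\leq0\}$.
\item Under \eqref{V1} and \eqref{V2} for $X$, the rule $\tau^*$ is optimal.
\end{enumerate}
\end{proposition}

\begin{proof}
By linearity, $X$ has drift $B\sum_i\tilde Y^i$. This gives (i), and (ii)
follows from Proposition \ref{prop:discr} or \ref{prop:cont}.
\end{proof}

\subsection{The product problem}
We call the individual problems \emph{independent} if there are independent
filtrations $(\A^1_t),\dots,(\A^m_t)$ such that $X^i$ is adapted to $(\A^i_t)$
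and $\A_t=\A_t^1\vee\dots\vee\A^m_t$. In continuous time we take the usual
augmentation of the latter filtration, and the compensator
$D^i_t=\int_0^tY^i\,dV$ is also taken to be adapted to $(\A^i_t)$. This last
requirement is no restriction, see Subsection \ref{subsec:ass}. The
\emph{rectangles}
\[
F=F_1\cap\dots\cap F_m,\qquad F_i\in\A^i_s,
\]
form a $\pi$-system that contains $\Omega$ and generates $\bigvee_i\A_s^i$. So
conditional expectations at time $s$ can be identified by integrating over
rectangles.

\subsubsection{Discrete time case}
\begin{proposition}\label{prop:prod_discr}
Let $X^1,\dots,X^m$ be strictly positive integrable gains of independent
problems, and let each $q^i_n=E(X^i_{n+1}/X^i_n|\A_n)$ be non-increasing in $n$.
Put $X=\prod_iX^i$. Then:
\begin{enumerate}[(i)]
\item The monotone case holds for $X$, and
$\tau^*=\inf\{n:\prod_iq^i_n\leq1\}$.
\item Under \eqref{V1} for $X$, the rule $\tau^*$ is optimal.
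\end{enumerate}
\end{proposition}

\begin{proof}
By independence $X_n$ is integrable, and integration over rectangles gives
\[
E(X_{n+1}|\A_n)=\prod_iE(X^i_{n+1}|\A^i_n)=\prod_iE(X^i_{n+1}|\A_n).
\]
So $X$ has drift $X_n\big(\prod_iq^i_n-1\big)$, and the second factor is
non-increasing. This gives (i), and (ii) follows from Proposition
\ref{prop:discr} and Subsection \ref{subsec:V}.
\end{proof}

\subsubsection{Continuous time case}
As in \citet[Subsection 2.6]{CI}, $Y^i$ is the drift in the additive
decomposition of $X^i$. Our regularity assumption is
\begin{equation}\label{eq:int}
E\int_0^t|Y^i_u|\,dV_u<\infty\quad\text{for all }t\text{ and }i.
\end{equation}

\begin{proposition}\label{prop:prod_cont}
Let $X^1,\dots,X^m$ be strictly positive gains of independent problems, with
drifts $Y^i$ satisfying \eqref{eq:int}, and let each $r^i=Y^i/X^i$ be
non-increasing. Put $X=\prod_iX^i$. Then:
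\begin{enumerate}[(i)]
\item The monotone case holds for $X$, and
$\tau^*=\inf\{t:\sum_ir^i_t\leq0\}$.
\item Under \eqref{V1} for $X$, the rule $\tau^*$ is optimal.
\end{enumerate}
\end{proposition}

\begin{proof}
We show that $X$ has drift $Y=\sum_iY^i\prod_{j\neq i}X^j=X\sum_ir^i$. Fix $s$
and a rectangle $F$ at time $s$. For $u\geq s$ put
\[
f_i(u)=E(X^i_u;F_i)=E(X^i_s;F_i)+E(D^i_u-D^i_s;F_i).
\]
By \eqref{eq:int}, $f_i$ is continuous and of bounded variation on bounded
intervals. For $t>s$, independence and the product rule for such functions give
\begin{align*}
E(X_t-X_s;F)&=\prod_if_i(t)-\prod_if_i(s)
=\sum_i\int_s^t\prod_{j\neq i}f_j(u)\,df_i(u)\\
&=\sum_iE\Big(\int_s^t\prod_{j\neq i}X^j_u\,dD^i_u;F\Big)
=E\Big(\int_s^tY_u\,dV_u;F\Big).
\end{align*}
The third equality is Fubini's theorem: the process
$\prod_{j\neq i}(X^j1_{F_j})$ is independent of $(D^i,1_{F_i})$ and has mean
function $\prod_{j\neq i}f_j$. All integrals converge absolutely, by
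\eqref{eq:int} and because this mean function is bounded on $[s,t]$.

Thus $X-X_0-\int Y\,dV$ is a martingale for $(\bigvee_i\A^i_t)$ and, being
right-continuous, also for the usual augmentation. This gives (i), and (ii)
follows from Proposition \ref{prop:cont} and Subsection \ref{subsec:V}.
\end{proof}

\begin{remark}
Proposition 3.5 of \citet{CI} displays the rule
$\inf\{t:\sum_i\int_0^tr^i\,dV\leq0\}$, which is identically zero. Their general
definition of the myopic rule gives the formula in (i). For instance,
$X_t=\exp(t-t^2/2)$ with $V_t=t$ has $r_t=1-t$ and is maximal at $t=1$.
\end{remark}

\subsection{Discussion of the assumptions}\label{subsec:ass}
The proofs are complete. The following comments explain our reading of the
hypotheses of \citet{CI}.

\begin{enumerate}[(i)]
\item \emph{The clock.} If $V$ is only right-continuous and integrals are taken
over $(0,t]$, the proofs of Propositions \ref{prop:cont} and \ref{prop:sum}
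remain valid whenever $Y_{\tau^*}\Delta V_{\tau^*}\geq0$ on
$\{0<\tau^*<\infty\}$. Some such condition is needed. For
$V_t=1_{\{t\geq1\}}$, $Y=1-2V$ and $X=-V$, the myopic rule earns $-1$, while
stopping at once earns $0$.

\item \emph{The filtration.} Independence of the processes alone is not enough;
compare \citet{Cherny} on products of independent martingales. Take independent
fair signs $\epsilon_1,\epsilon_2$, $a=0.95$ and
\[
X^i_t=a^t\big(1+\tfrac12\epsilon_i1_{\{t\geq2\}}\big),
\]
in either time setting. Let $\epsilon_1\epsilon_2$ be known from the start and
both signs from time $2$ on. Each $a^{-t}X^i_t$ is a martingale, so the rules of
Propositions \ref{prop:prod_discr} and \ref{prop:prod_cont} stop at once and
earn at most $1$. On $\{\epsilon_1\epsilon_2=1\}$, waiting until time $2$ earns
$\frac54a^4>1$ on average.

\item \emph{The compensators.} Under \eqref{eq:int}, $D^i_t$ is automatically
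$\A^i_t$-measurable up to null sets. Indeed, along partitions $(t_k)$ of $[0,t]$
with mesh tending to zero, it is the $L^1$-limit of
\[
\sum_kE(D^i_{t_{k+1}}-D^i_{t_k}|\A_{t_k})
=\sum_kE(X^i_{t_{k+1}}-X^i_{t_k}|\A^i_{t_k+}).
\]
To check this standard approximation, it suffices to treat a continuous
non-decreasing integrable $D$ with $D_0=0$. For $\min\{D,c\}$ the error is a sum
of orthogonal terms, and its second moment is at most
$cE\max_k(D_{t_{k+1}}-D_{t_k})\to0$. The remainder contributes at most
$2E(D_t-c)^+$ in $L^1$.

\item \emph{Integrability.} Condition \eqref{eq:int} says exactly that each
individual problem has a finite value for every finite horizon. This follows
from Proposition \ref{prop:cont}, since positivity of $X^i$ gives
$E\int_0^t(Y^i)^-dV\leq EX^i_0+E\int_0^t(Y^i)^+dV$. Factors with infinite value
on a finite horizon are not covered by Proposition \ref{prop:prod_cont}.

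\item \emph{The multiplicative form.} One may instead start from $X^i=MC$, where
$C=\exp\int r^i\,dV$, $r^i$ is non-increasing and $M$ is a positive c\`adl\`ag
martingale. If the values in (iv) are finite, our hypotheses follow. We use the
identity $E(M_tK_t)=E\int_0^tM\,dK$, valid for continuous non-decreasing adapted
$K$ with $K_0=0$, see \citet[VI.57]{DM}. As $C$ increases up to
$\sigma=\inf\{t:r^i_t\leq0\}$ and decreases afterwards, it gives
$E\int_0^tM\,|dC|\leq2EX^i_{\sigma_t}<\infty$. For $F\in\A_s$ it then gives
\[
E(X^i_t-X^i_s;F)=E\big(M_t(C_t-C_s);F\big)
=E\Big(\int_s^tX^i_ur^i_u\,dV_u;F\Big).
\]
A local martingale $M$ alone does not suffice. Let $M=1/|W|$ for a
three-dimensional Brownian motion $W$ with $|W_0|=1$, so that $EM_1<1$. For
$X_t=M_t\exp(\delta(t-t^2/2))$ the rule is $\tau^*=1$ and \eqref{V1} holds, but
$EX_1<1=X_0$ for small $\delta>0$.
\end{enumerate}

\section{An Example}\label{sec:ex}
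We consider a continuous time version of the product house-selling problem of
\citet{CI}. For $i=1,\dots,m$, offers uniformly distributed on $(0,1)$ arrive at
the jump times of a Poisson process of rate $\lambda_i$, with all offers and
arrival processes independent. Let $S^i_t$ be the best offer up to time $t$,
starting from a constant $S^i_0\in(0,1)$, and let $X^i_t=e^{-\rho_it}S^i_t$ with
$\rho_i>0$. A new offer improves on the level $z$ by $(1-z)^2/2$ on average. So,
with $V_t=t$, the drift of $X^i$ is bounded and
\[
r^i_t=\lambda_i\frac{(1-S^i_t)^2}{2S^i_t}-\rho_i ,
\]
which is non-increasing in $t$. With $\rho=\sum_i\rho_i$ we have
$\prod_iX^i_L\leq e^{-\rho L}$, so \eqref{V1} holds by Subsection
\ref{subsec:V}. By Proposition \ref{prop:prod_cont}, it is optimal to stop when
$(S^1,\dots,S^m)$ first enters
\[
\Big\{z\in(0,1)^m:\sum_{i=1}^m\lambda_i\frac{(1-z_i)^2}{z_i}\leq2\rho\Big\}.
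\]
By Proposition \ref{prop:cont}, the same rule truncated at $L$ is optimal for
the horizon $L$.

\begin{thebibliography}{99}

\bibitem[Ano(2026)]{Ano}
K.~Ano. Monotone multiple stopping and last-success problems.
arXiv:2610.10237, 2026.

\bibitem[Aven and Jensen(1999)]{AJ}
T.~Aven and U.~Jensen. \emph{Stochastic Models in Reliability}. Springer, 1999.

\bibitem[Cherny(2006)]{Cherny}
A.~Cherny. Some particular problems of martingale theory. In \emph{From
Stochastic Calculus to Mathematical Finance}, pages 109--124. Springer, 2006.

\bibitem[Chow and Robbins(1961)]{CR}
Y.~S. Chow and H.~Robbins. A martingale system theorem and applications. In
\emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, volume~1, pages
93--104, 1961.

\bibitem[Chow et~al.(1971)]{CRS}
Y.~S. Chow, H.~Robbins, and D.~Siegmund. \emph{Great Expectations: The Theory of
Optimal Stopping}. Houghton Mifflin, 1971.

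\bibitem[Christensen and Irle(2017)]{CI}
S.~Christensen and A.~Irle. The monotone case approach for the solution of
certain multidimensional optimal stopping problems. arXiv:1705.01763, 2017.
References are to the revised version with this title.

\bibitem[Dellacherie and Meyer(1982)]{DM}
C.~Dellacherie and P.-A. Meyer. \emph{Probabilities and Potential B}.
North-Holland, 1982.

\bibitem[Ferguson(2008)]{Ferguson}
T.~S. Ferguson. \emph{Optimal Stopping and Applications}. Electronic text, UCLA,
2008.

\bibitem[Irle(1979)]{Irle}
A.~Irle. Monotone stopping problems and continuous time processes.
\emph{Z. Wahrsch. Verw. Gebiete}, 48:49--56, 1979.

\bibitem[Jamshidian(2007)]{Jamshidian}
F.~Jamshidian. The duality of optimal exercise and domineering claims: a
Doob-Meyer decomposition approach to the Snell envelope. \emph{Stochastics},
79:27--60, 2007.

\bibitem[Jensen(1989)]{Jensen}
U.~Jensen. Monotone stopping rules for stochastic processes in a semimartingale
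representation with applications. \emph{Optimization}, 20:837--852, 1989.

\bibitem[Ross(1971)]{Ross}
S.~M. Ross. Infinitesimal look-ahead stopping rules. \emph{Ann. Math. Statist.},
42:297--303, 1971.

\end{thebibliography}
\end{document}
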